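\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[only,llbracket,rrbracket]{stmaryrd}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\LTL}{\ensuremath{\mathsf{LTL}}}
\newcommand{\EBR}{\ensuremath{\mathsf{LTL}_{\mathsf{EBR}}}}
\newcommand{\EBRP}{\ensuremath{\mathsf{LTL}_{\mathsf{EBR}}{+}\mathsf{P}}}
\newcommand{\SLTL}{\ensuremath{\mathsf{Safety}\mbox{-}\mathsf{LTL}}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\X}{\mathsf{X}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\Hist}{\mathsf{H}}
\newcommand{\Once}{\mathsf{O}}
\newcommand{\R}{\mathbin{\mathsf{R}}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\Since}{\mathbin{\mathsf{S}}}
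\newcommand{\phiG}{\varphi_{\mathsf{G}}}

\title{A Short Proof that Extended Bounded Response \LTL\\
without Past is Less Expressive than \SLTL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extended Bounded Response \LTL{} (\EBR) is a safety fragment of Linear
Temporal Logic designed for reactive synthesis. Cimatti, Geatti, Gigante,
Montanari and Tonetta showed that, over infinite words, it is strictly less
expressive than \SLTL{} and than its own extension with past operators. Their
argument combines a translation into a canonical form with a case analysis on
the intervals of two words.

In this paper, we prove the same theorem, with the same separating formula, by
one induction with three short cases. We compare the words $wc^\omega$ and
$w^\omega$, where $w$ starts with many copies of the letter $c$, and we follow
the first position at which a formula is false. The proof is self-contained.
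It also gives the separation over a single proposition letter, and when
negation is allowed at the top level of \EBR.
\end{abstract}

\section{Introduction}

Linear Temporal Logic (\LTL) \cite{pnueli} is a standard language for
specifying infinite computations. Many specifications are \emph{safety}
properties, meaning that every violation shows up in a finite prefix. One way
to guarantee this syntactically is to forbid \emph{until} and
\emph{eventually} in negation normal form. The resulting logic, \SLTL, defines
exactly the safety properties of \LTL{} \cite{sistla,cmp}.

Extended Bounded Response \LTL{} (\EBR) \cite{ebr} has a more restrictive
syntax, chosen so that formulas can be compiled symbolically into
deterministic automata. In particular, the left argument of a \emph{release}
can look only a bounded distance ahead. Similar restrictions on the left
argument of \emph{until} define the flat temporal logics \cite{dams}. The
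authors of \cite{ebr} asked whether \EBR{} is as expressive as \SLTL, and
mentioned
\[
  \phiG := \G(p_1\lor\G p_2)
\]
as a formula outside its syntax.

They answered the question in \cite{expr}. With past operators, the logic
(then called \EBRP) defines all the safety properties of \LTL. This is a
direct consequence of the normal form of Chang, Manna and Pnueli \cite{cmp},
and we do not need it here. The main theorem of \cite{expr} concerns the logic
without past operators, and says that it cannot express $\phiG$. The argument
given there translates \EBR{} into a canonical form with bounded past
operators, matches the intervals of two words, analyzes a \emph{release}
formula by cases, and ends with an induction. We know of no proof that takes a
different route.

In this paper we give a direct proof. We keep from \cite{expr} the formula
$\phiG$ and the idea of comparing two words padded with the state
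$\{p_1,p_2\}$. We make two changes. First, one of the words is taken to be
periodic, which removes the need to match intervals. Second, the induction is
about the \emph{first position at which a formula fails}, which handles nested
\emph{release} operators without a canonical form. The second change also
closes a gap, since the translation claimed in \cite[Lemma~1]{expr} does not
exist for all formulas.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:main} proves
the theorem and then compares the two arguments. Section~\ref{sec:conc}
concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Linear Temporal Logic}

Let $\Sigma$ be a finite nonempty set of proposition letters. A \emph{state}
is a subset of $\Sigma$, and a \emph{state sequence} is an infinite word
$\sigma=\sigma_0\sigma_1\cdots$ of states. We write $\sigma,i\models\phi$ when
$\phi$ holds at position $i$ of $\sigma$, and otherwise we say that $\phi$
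\emph{fails} there. A letter $p$ holds at $i$ iff $p\in\sigma_i$, and the
Boolean connectives have their usual meaning. The formula $\X\phi$ holds at
$i$ iff $\phi$ holds at $i+1$. The \emph{release} operator is defined by
\begin{equation}\label{eq:release}
  \sigma,i\not\models\phi_1\R\phi_2
  \quad\text{iff}\quad
  \text{for some } j\ge i,\ \phi_2 \text{ fails at } j \text{ and }
  \phi_1 \text{ fails at all } k \text{ with } i\le k<j.
\end{equation}
Then $\G\phi$ is $\bot\R\phi$, and $\phi_1\U\phi_2$ is
$\lnot(\lnot\phi_1\R\lnot\phi_2)$. The truth of a formula built from these
operators at position $i$ depends only on the suffix
$\sigma_i\sigma_{i+1}\cdots$.

As for the past, $\Y\phi$ holds at $i$ iff $i>0$ and $\phi$ holds at $i-1$,
and $\phi_1\Since\phi_2$ holds at $i$ iff $\phi_2$ holds at some $j\le i$ and
$\phi_1$ holds at all $k$ with $j<k\le i$. We put
$\Once\phi:=\top\Since\phi$ and $\Hist\phi:=\lnot\Once\lnot\phi$.

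We write $\sigma\models\phi$ for $\sigma,0\models\phi$. The \emph{language} of
$\phi$ is the set of all such $\sigma$, and formulas with the same language
are \emph{equivalent}. For a logic $\mathbb{L}$, the class of the languages of
its formulas is $\sem{\mathbb{L}}$. The logic \SLTL{} consists of the
past-free formulas whose negation normal form has no temporal operators other
than $\X$, $\G$ and $\mathsf{R}$.

\subsection{Extended Bounded Response \LTL}

\begin{definition}[The logic \EBR{} \cite{ebr,expr}]\label{def:ebr}
The formulas of \EBR{} are the formulas $\chi$ of the following grammar, where
$p\in\Sigma$ and $a,b\in\mathbb{N}$:
\begin{align*}
  \psi &::= p \mid \lnot\psi \mid \psi_1\lor\psi_2 \mid \X\psi
        \mid \psi_1\U^{[a,b]}\psi_2 && \text{bounded formulas}\\
  \phi &::= \psi \mid \phi_1\land\phi_2 \mid \X\phi \mid \G\phi
        \mid \psi\R\phi && \text{future layer}\\
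  \chi &::= \phi \mid \chi_1\lor\chi_2 \mid \chi_1\land\chi_2
        && \text{Boolean layer}
\end{align*}
The logic \EBRP{} also allows, in place of $p$, any formula built from letters
with $\lnot$, $\lor$, $\Y$ and $\mathsf{S}$.
\end{definition}

Here $\psi_1\U^{[a,b]}\psi_2$ abbreviates
$\bigvee_{i=a}^{b}\bigl(\X^i\psi_2\land\bigwedge_{j<i}\X^j\psi_1\bigr)$, and we
always regard it as expanded. The \emph{depth} of a bounded formula is its
maximal nesting of $\X$. If the depth is at most $d$, the truth of the formula
at $i$ depends only on $\sigma_i\cdots\sigma_{i+d}$.

In \EBR, negation occurs only inside bounded formulas, and it commutes with
$\X$. Hence $\sem{\EBR}\subseteq\sem{\SLTL}$.

\section{\EBR{} is strictly less expressive than \SLTL}\label{sec:main}

\subsection{The general idea}

We define the \emph{first failure} of a formula $\phi$ on a state sequence
$\sigma$ as
\[
  f_\sigma(\phi):=\min\{\,i \mid \sigma,i\not\models\phi\,\},
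  \qquad\text{with }\min\emptyset=\infty .
\]
Thus $\sigma\models\phi$ iff $f_\sigma(\phi)>0$. This number suits \EBR{}
because the first failure of $\psi\R\phi$ is determined by the first failure
of $\phi$ and by the values of $\psi$ before it. We will choose two sequences
on which all first failures occur, if at all, in an initial segment where the
bounded formulas see no difference.

\subsection{The main proof}

We call a formula \emph{reduced} if it is generated by
\[
  \phi ::= \psi \mid \phi_1\land\phi_2 \mid \psi\R\phi
  \qquad(\psi\text{ bounded}).
\]
Every future-layer formula can be rewritten as a reduced one, without changing
its truth value at any position. It suffices to write $\G\phi$ as
$\bot\R\phi$, and to push each $\X$ into the bounded subformulas with the
standard laws
\[
  \X(\phi_1\land\phi_2)\leftrightarrow\X\phi_1\land\X\phi_2,
  \qquad
  \X(\psi\R\phi)\leftrightarrow(\X\psi)\R(\X\phi).
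\]

\begin{lemma}\label{lem:first}
Let $d\in\mathbb{N}$, let $c$ be a state, and let $w$ be a finite word of
states that begins with $c^{d+1}$. Put $u:=wc^\omega$ and $v:=w^\omega$. Then
$f_u(\phi)=f_v(\phi)$ for every reduced formula $\phi$ whose bounded
subformulas have depth at most $d$.
\end{lemma}

\begin{proof}
Let $n$ be the length of $w$. We use two facts.
\begin{itemize}
\item[(A)] \emph{A bounded formula of depth at most $d$ has the same truth
value in $u$ and $v$ at each position $i\le n$.} Indeed, both sequences begin
with $wc^{d+1}$.
\item[(B)] \emph{On $u$ and on $v$, the first failure of a past-free formula
is at most $n$ or is $\infty$.} Indeed, in either sequence, every suffix
equals a suffix that starts at a position $i\le n$.
\end{itemize}
We argue by induction on $\phi$.
\begin{enumerate}
\item If $\phi$ is bounded, the claim follows from (A) and (B).
\item If $\phi=\phi_1\land\phi_2$, its first failure is the minimum of those
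of $\phi_1$ and $\phi_2$, and the inductive hypothesis applies.
\item If $\phi=\psi\R\phi'$, let $m:=f_u(\phi')=f_v(\phi')$. If $m=\infty$,
then by \eqref{eq:release} $\phi$ never fails in either sequence. Otherwise
$m\le n$ by (B). By \eqref{eq:release} and the minimality of $m$, in either
sequence $\phi$ fails at a position $i\le m$ iff $\psi$ fails at all $k$ with
$i\le k<m$. This condition holds for $i=m$, and by (A) the least $i$ that
satisfies it is the same in $u$ and $v$. \qedhere
\end{enumerate}
\end{proof}

\begin{theorem}\label{th:main}
Let $p_1,p_2\in\Sigma$ be distinct. No Boolean combination of future-layer
formulas of \EBR, even with negations, is equivalent to
$\phiG=\G(p_1\lor\G p_2)$. In particular,
$\sem{\EBR}\subsetneq\sem{\SLTL}$.
\end{theorem}

\begin{proof}
Let $\chi$ be such a combination. We may assume that its future-layer
components are reduced. Let $d$ bound the depths of their bounded subformulas,
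and take
\[
  c:=\{p_1,p_2\},\qquad w:=c^{d+1}\,\{p_1\}\,\{p_2\}.
\]
By Lemma~\ref{lem:first}, each component holds in $wc^\omega$ iff it holds in
$w^\omega$, and so the same is true of $\chi$. But $wc^\omega\models\phiG$,
because $p_1$ fails only at the last position of $w$, and $p_2$ holds from
there on. On the other hand $w^\omega\not\models\phiG$, because $p_1$ fails in
the first copy of $w$ and $p_2$ fails in the second. Hence $\chi$ is not
equivalent to $\phiG$, which is a formula of \SLTL.
\end{proof}

\begin{corollary}\label{cor:past}
If $|\Sigma|\ge2$, then $\sem{\EBR}\subsetneq\sem{\EBRP}$.
\end{corollary}

\begin{proof}
The inclusion is syntactic. As observed in \cite{expr}, $\phiG$ is equivalent
to the \EBRP{} formula $\G(p_2\lor\Hist p_1)$: each is violated exactly when
there are $j\le i$ with $p_1\notin\sigma_j$ and $p_2\notin\sigma_i$.
\end{proof}

\begin{remark}\label{rem:one}
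Both strict inclusions also hold for $\Sigma=\{p\}$. The property ``$p$ holds
at most once'' is defined by $\G(\lnot p\lor\X\G\lnot p)$ in \SLTL{} and by
$\G\lnot(p\land\Y\Once p)$ in \EBRP. For $c:=\emptyset$ and
$w:=c^{d+1}\{p\}$, it is true of $wc^\omega$ and false of $w^\omega$. So the
proof of Theorem~\ref{th:main} applies to it as well.
\end{remark}

\subsection{Comparison with the canonical form}

The proof is now complete, and nothing above depends on this subsection.
Lemma~\ref{lem:first} does the work of Lemmas~2--4 of \cite{expr}, and the two
laws for $\X$ replace Lemma~1 of \cite{expr}.

That lemma states that every \EBR{} formula is equivalent to a
\emph{canonical} one. This means a positive Boolean combination of formulas
$\X^i\alpha$, $\X^i\G\beta$ and $\X^i(\alpha\R\beta)$, where $\alpha$ and
$\beta$ are built from letters with Boolean connectives and $\Y$. It is
justified by the translation of \cite{ebr}. However, the rule $R_{flat}$ of
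that translation, which removes nested \emph{release} operators, introduces
the unbounded operator $\Once$. No other translation avoids the problem.

\begin{proposition}\label{prop:canon}
For distinct letters $p_1,p_2,p_3$, the \EBR{} formula
$\theta:=p_1\R(p_2\R p_3)$ is not equivalent to any canonical formula.
\end{proposition}

\begin{proof}
Given a canonical formula, let $n$ bound its exponents $i$ and its nesting of
$\Y$. Put $c:=\{p_3\}$, $A:=\{p_1,p_3\}c^n$ and $B:=\{p_2,p_3\}c^n$, and
consider
\[
  \sigma:=c^n\,B\,A\,\emptyset^\omega,\qquad
  \tau:=c^n\,B\,A\,B\,\emptyset^\omega .
\]
In either sequence, $\theta$ holds iff $p_2\R p_3$ holds at all positions up
to and including the first position of $A$. So $\tau\models\theta$ and
$\sigma\not\models\theta$.

Let the \emph{view} at a position $t$ be the word of the states at positions
$\max(0,t-n),\dots,t$. It determines the truth of each $\alpha$ and $\beta$ at
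$t$. Each block $A$ or $B$, as well as the tail $\emptyset^\omega$, is
preceded by $c^n$. Hence the list of views of $\tau$ is that of $\sigma$ with
the views of the first $B$ inserted again later on. The first $B$ starts at
position $n\ge i$.

The formulas $\X^i\alpha$ read only the common prefix $c^nB$. A formula
$\X^i(\alpha\R\beta)$ holds iff the first position $t\ge i$ satisfying
$\alpha\lor\lnot\beta$, if there is one, satisfies $\beta$. Repeating views
already met from position $i$ onwards changes neither the existence of $t$ nor
its view. The case $\alpha=\bot$ covers $\X^i\G\beta$. So the canonical
formula has the same truth value on $\sigma$ and $\tau$.
\end{proof}

Thus the argument of \cite{expr}, as written, covers only a proper fragment of
\EBR. Theorem~\ref{th:main} confirms that its conclusion holds for the whole
logic.

\section{Conclusions}\label{sec:conc}

We gave a short proof that \EBR{} is strictly less expressive than \SLTL{} and
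than \EBRP. Once the \emph{next} operators are pushed inwards, a future-layer
formula has the same first failure on $wc^\omega$ and on $w^\omega$, provided
that $w$ begins with enough copies of $c$. This fact yields both separations
over every nonempty set of proposition letters, with arbitrary nesting of
\emph{release} operators in their right arguments and without any translation
into past formulas.

\begin{thebibliography}{9}

\bibitem{cmp}
E.~Y. Chang, Z. Manna and A. Pnueli (1992):
\emph{Characterization of Temporal Property Classes}.
ICALP 1992, LNCS 623, pp.~474--486.

\bibitem{ebr}
A. Cimatti, L. Geatti, N. Gigante, A. Montanari and S. Tonetta (2020):
\emph{Reactive Synthesis from Extended Bounded Response LTL Specifications}.
FMCAD 2020, pp.~83--92. arXiv:2008.05335.

\bibitem{expr}
A. Cimatti, L. Geatti, N. Gigante, A. Montanari and S. Tonetta (2021):
\emph{Expressiveness of Extended Bounded Response LTL}.
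GandALF 2021. arXiv:2109.08319. Our references to its statements are to the
arXiv version of September 2021, where the separation is Theorem~3 and
Corollary~1.

\bibitem{dams}
D. Dams (1999):
\emph{Flat Fragments of CTL and CTL*: Separating the Expressive and
Distinguishing Powers}. Logic Journal of the IGPL 7(1), pp.~55--78.

\bibitem{pnueli}
A. Pnueli (1977): \emph{The Temporal Logic of Programs}.
FOCS 1977, pp.~46--57.

\bibitem{sistla}
A.~P. Sistla (1994): \emph{Safety, Liveness and Fairness in Temporal Logic}.
Formal Aspects of Computing 6(5), pp.~495--511.

\end{thebibliography}
\end{document}
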